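# Exchangeable Kernels Suffice: Near-Optimal Online Resource Allocation in Time Polynomial in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by fleet rebalancing, we study the repeated allocation of $N$ agents to resources when the welfare is unknown, context-dependent, and of bounded norm in a Reproducing Kernel Hilbert Space. Known methods for general kernels either search through all allocations, or assume submodularity and give up a constant fraction of the optimum. We show that neither is necessary if the *kernel* treats the agents alike. The welfare may treat every agent differently, and the kernel needs no particular form, smoothness or length scale. For every such kernel and $K$ actions, we maximize a kernel model $F$ up to $\epsilon\|F\|$ in time $N^{\mathrm{poly}(K,1/\epsilon)}$ times the squared model size. The algorithm alternates spectral clustering of the agents with averaging over their relabelings. It yields online learners that compete with the full optimum, up to a per-round loss of $\mathcal O(\epsilon)$ times the norm bound and a learning term of the usual order. Without the symmetry, the same guarantee is NP-hard to obtain.

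## 1. Introduction

Placing sensors, assigning channels and repositioning shared vehicles all require choosing one action for each of many agents. The welfare of a joint choice is often unknown and varies with factors such as weather. Kernel methods can learn it from a moderate number of observations, but the learned model must then be maximized over exponentially many allocations.

Sessa et al. (2021) avoid this search by designing a game among the agents. They assume that the welfare is monotone and DR-submodular, and they guarantee a fraction $\alpha\in[1/2,1]$ of the optimum. In their approach the kernel is responsible for learning and submodularity is responsible for computation.

We ask whether the kernel can do both. Our answer is that it can, under one condition: relabeling the agents in *both* arguments leaves the kernel unchanged. This says that the agents are alike before any data are seen. It holds for isotropic squared-exponential, Matérn and polynomial kernels at every length scale, and it is preserved by sums and products.

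### 1.1. Related work

**Distributed resource allocation and submodular optimization.** The ratio of Sessa et al. (2021) comes from the equilibrium analysis of Vetta (2002) and Marden & Wierman (2013). The ratio $1-1/e$ is attainable with bandit feedback (Foster & Rakhlin, 2021; Wan & Zhang, 2026), and submodularity alone allows no more (Feige, 1998). We use no submodularity, and our loss is additive.

**Bayesian optimization.** Algorithms that compete with the full optimum either assume an exact acquisition maximizer (Srinivas et al., 2010) or keep a weight for every arm (Zhang et al., 2026). Global solvers for posterior means rely on branch and bound (Tang et al., 2026). Additive models (Kandasamy et al., 2015) and invariant models (Brown et al., 2024) impose structure on the function itself. Our condition concerns only the kernel, and the function need not have any symmetry.

**Approximation schemes.** The closest results concern explicit tensor forms. Polynomials of constant degree can be maximized with error proportional to the size of their coefficients (Arora et al., 1999; Frieze & Kannan, 1999; Fernandez de la Vega et al., 2005). Bakshi et al. (2025) find a nearly closest product state to a quantum state in time $N^{\mathrm{poly}(1/\epsilon)}$, and Bao et al. (2026) make this fixed-parameter tractable. These results are the analogues of ours for polynomial kernels and for a particular product kernel. An exchangeable kernel may have degree $N$ and no product form.

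Our main step reduces an arbitrary exchangeable kernel to the constant-degree case, where we adapt the low-rank technique of the works above. We also borrow the search of a top eigenspace (Arora et al., 2015) and the repeated localization used in list-decodable learning (Charikar et al., 2017).

### 1.2. Contributions

- We give a polynomial-time approximation scheme for every exchangeable kernel with a fixed number of actions. Its running time bound does not depend on the kernel (Thm 1).
- We obtain online learners that compete with the full welfare of the best fixed allocation (Thm 2) and of the best policy (Thm 3).
- We show that exchangeability cannot be dropped, and that the running time cannot be polynomial in $K$ or in $1/\epsilon$ (Proposition 1).

### 1.3. Notation

We let $[n]=\{1,\dots,n\}$. The norms $\|\cdot\|_k$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the RKHS, Frobenius and nuclear norms. Running times count kernel evaluations and real arithmetic operations. Eigendecomposition and least squares over a ball are treated as exact polynomial-time primitives.

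## 2. Problem formulation

There are $N\ge2$ agents and $K\ge2$ actions. Agent $i$ chooses from $\mathcal X^i\subseteq[K]$, and $\mathcal X=\prod_i\mathcal X^i$. Any two sets $\mathcal X^i$ are equal or disjoint, and agents with the same set are of the same *kind*. A single kind is the main case, while several kinds can model, e.g., trucks of different sizes.

A permutation of the agents is *admissible* if it preserves kinds. It acts by $(\pi\mathbf x)^{\pi(i)}=x^i$. The *profile* of $\mathbf x$ records how many agents take each action.

**Def 1 (Exchangeable kernel).** *A positive semidefinite kernel $k$ on $\mathcal X\times\mathcal Z$, at most $1$ on the diagonal, is* exchangeable *if for every admissible $\pi$,*
$$k\big((\pi\mathbf x,z),(\pi\mathbf x',z')\big)=k\big((\mathbf x,z),(\mathbf x',z')\big).$$

This is much weaker than anonymity of the welfare, which means that only the profile matters. For example, the RKHS of a squared-exponential kernel contains every function on $\mathcal X$.

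At round $t$, Nature picks a context $z_t$ as a function of the past. The learner picks $\mathbf x_t$ and observes $r_t=\gamma(\mathbf x_t,z_t)+\xi_t$, where $\xi_t$ has conditional mean zero and variance at most $\sigma^2$. We assume $\|\gamma\|_k\le B$ for an exchangeable $k$. The *maximum information gain* is $g_T=\max\frac12\log\det(I+\mathbf K_T)$, where the maximum is over kernel matrices of $T$ points.

Sessa et al. (2021) take $\gamma=\sum_{r=1}^R\gamma^r$ with $\|\gamma^r\|_{k^r}\le B_0$. If each $k^r$ is exchangeable, our model covers theirs with $k=\frac1R\sum_rk^r$, $B=RB_0$ and $g_T\le\sum_rg_T^r$.

**Performance benchmark.** When $z_t$ is revealed after the decision, we compete with
$$\mathrm{OPT}=\max_{\mathbf x\in\mathcal X}\sum_{t=1}^T\gamma(\mathbf x,z_t).$$
Section 5 treats contexts revealed before the decision.

## 3. Proposed approach

The first component of our approach maximizes a given kernel model. The second learns a model that has small norm and is accurate at all allocations.

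### 3.1. Making a model nearly anonymous

Let $(U_\pi F)(\mathbf x,z)=F(\pi^{-1}\mathbf x,z)$. For admissible $\pi$, this is an isometry of the RKHS. We write $U_{ij}$ for the swap of $i$ and $j$, with $U_{ii}=I$. For a partition $\mathcal P$ of the agents that refines the kinds, define
$$L_{\mathcal P}=\sum_{S\in\mathcal P}\frac1{|S|}\sum_{i<j\in S}(I-U_{ij}). \tag{1}$$
The *energy* $\langle y,L_{\mathcal P}y\rangle$ measures how much a model $y$ distinguishes agents in the same part.

We have $0\preceq L_{\mathcal P}\preceq NI$. Moreover, $L_{\mathcal P}=w(I-\bar U)$, where $w\le N/2$ and $\bar U$ is a convex combination of swaps. Hence
$$(I+\tau L_{\mathcal P})^{-1}=\frac1{1+\tau w}\sum_{p\ge0}\Big(\frac{\tau w}{1+\tau w}\Big)^p\bar U^p. \tag{2}$$
Applying (2) averages a model over a geometric number of random swaps. After several such steps, $F$ becomes $y=\mathbb E\,U_\pi F$ for an easily sampled $\pi$. We store $y$ implicitly and call $U_\pi F$ a *sample* of $y$.

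Averaging lowers the energy, but it can also destroy the maximum. Algorithm 1 chooses partitions for which this does not happen. For an accuracy $\epsilon\in(0,1)$, set
$$\eta=\frac\epsilon{12},\quad C=512K^9,\quad \ell=\Big\lceil\frac{8C}{\eta^4}\Big\rceil,\quad D=\Big\lceil\frac\ell{\eta^2}\Big\rceil,\quad J=\lceil\log_2N\rceil,\quad \tau_n=\frac{2^{n-J}}{\ell}.$$

**Algorithm 1** REGROUP$(y,\mathcal P)$

1. Let $\tilde y$ be the average of $8N^2$ independent samples of $y$.
2. For each $S\in\mathcal P$:
   - Form $\tilde A_{ij}=\langle\tilde y,U_{ij}\tilde y\rangle$ for $i,j\in S$, as a quadratic form on the zero-sum vectors of $\mathbb R^S$.
   - Draw a uniform unit vector in the span of its top $\ell$ eigenvectors, or of all of them if there are fewer.
   - Split $S$ by optimal one-dimensional $K$-means on the entries of this vector. A singleton is left as it is.
   - Label each cluster with a uniformly random action available to its agents.
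3. Return the partition of $[N]$ by labels.

**Algorithm 2** ANONYMIZE$(F,z)$

1. Let $y_0=F$, and let $\mathcal P_0$ be the partition into kinds.
2. For $n=1,\dots,J$, set $\mathcal P_n=\text{REGROUP}(y_{n-1},\mathcal P_{n-1})$ and $y_n=(I+\tau_nL_{\mathcal P_n})^{-1}y_{n-1}$.
3. Let $\tilde y$ be the average of $\lceil2/\eta^2\rceil$ independent samples $U_{\pi_b}F$ of $y_J$.
4. Compute the list $\mathcal L$ of Lemma 5 (Appendix A.4) for $\tilde y$ and $\mathcal P_J$.
5. Return the candidates $\pi_b^{-1}\mathbf x$, for all $b$ and all $\mathbf x\in\mathcal L$.

### 3.2. RKHS regression and exploration

Let $\varphi_t=k((\mathbf x_t,z_t),\cdot)$ and $V_t=I+\sum_{s\le t}\varphi_s\varphi_s^\top$. Starting from $\hat\gamma_1=0$, we use a variant of the online Newton step (Hazan et al., 2007):
$$\hat\gamma_{t+1}=\arg\min_{\|h\|_k\le B}\ \|h-\hat\gamma_t\|^2_{V_{t-1}}+\big(h(\mathbf x_t,z_t)-r_t\big)^2. \tag{3}$$
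The minimizer is a combination of $\varphi_1,\dots,\varphi_t$.

The *design* for a context $z$ is built from scratch, without observing rewards. In each of $T$ steps, draw one uniform allocation of every profile. Keep the one whose posterior variance at $z$ is largest, given the points kept so far and unit regularization. The design is the law of a uniformly chosen kept point after a uniform admissible permutation.

In each round, our learners play from a freshly built design with probability $\epsilon$. Otherwise they exploit, as specified below.

## 4. Guarantees

### 4.1. Maximizing a kernel model

**Thm 1.** *Let $k$ be exchangeable. There is a randomized algorithm that takes $F=\sum_{s=1}^m\alpha_sk((\mathbf x_s,z_s),\cdot)$, a context $z$ and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it returns for every profile an allocation $\hat{\mathbf x}$ of that profile with*
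$$F(\hat{\mathbf x},z)\ \ge\ \max_{\mathbf x\text{ of that profile}}F(\mathbf x,z)-\epsilon\|F\|_k.$$
*Its expected running time is $m^2N^{\mathrm{poly}(K,1/\epsilon)}\log(2/\delta)$, for a universal polynomial.*

The algorithm repeats ANONYMIZE and keeps the best candidates. Since it treats every profile, it also handles arbitrary capacity constraints on the actions. The proof, in Appendix A, has three steps.

First, fix an optimal allocation and consider the component of $y$ that shares its symmetries. This component leaves a trace of the allocation in the matrix $\langle y,U_{ij}y\rangle$, which has few large eigenvalues. With a probability independent of $N$, REGROUP therefore finds a partition for which this component has low energy.

Second, the damage done by each averaging step is paid for by decreases in squared norm. These decreases telescope, so the total damage does not grow with the number of stages. There are $\lceil\log_2N\rceil$ stages, so all of them succeed with inverse-polynomial probability.

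Third, the final model has bounded energy. It is then close to a polynomial of bounded degree that depends essentially on a bounded number of linear statistics.

### 4.2. Competing with the best fixed allocation

When contexts are hidden, the learner exploits by running online gradient ascent on the models $\hat\gamma_t(\cdot,z_t)$. The projections are carried out approximately, using Thm 1 (Appendix B.2).

**Thm 2.** *Suppose $k=k_{\mathcal X}\,k_{\mathcal Z}$, where $k_{\mathcal X}$ is exchangeable and $k_{\mathcal Z}(z,z)=1$. For every $\epsilon\in(0,1)$, there is a learner with expected running time $\mathrm{poly}(T)\,N^{\mathrm{poly}(K,1/\epsilon)}$ and*
$$\mathbb E\sum_{t=1}^T\gamma(\mathbf x_t,z_t)\ \ge\ \mathbb E\,\mathrm{OPT}-7\epsilon BT-3B\sqrt T-2\mathcal E_T,$$
*where $\mathcal E_T=\sqrt{3g_TT(6B^2+4\sigma^2g_T)/\epsilon}$.*

For fixed $\epsilon$, the learning term has the order $g_T\sqrt T$ found in Corollary 1 of Sessa et al. (2021), without its factor $N$. If the optimal welfare per round is a constant fraction of $B$, the ratio $\alpha$ is replaced by $1-\mathcal O(\epsilon)$. If $B$ is much larger than the welfare, the two guarantees are incomparable.

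## 5. Stronger benchmark: Competing with optimal policies

If $z_t$ is seen before the decision, we compete with $\mathrm{OPT}_c=\sum_t\max_{\mathbf x}\gamma(\mathbf x,z_t)$. The learner exploits by applying Thm 1 to $\hat\gamma_t$ and $z_t$ with $\delta=\epsilon$, and playing the best returned allocation. The kernel need not factorize.

**Thm 3.** *For every exchangeable kernel and $\epsilon\in(0,1)$, this learner has expected running time $\mathrm{poly}(T)\,N^{\mathrm{poly}(K,1/\epsilon)}$ and*
$$\mathbb E\sum_{t=1}^T\gamma(\mathbf x_t,z_t)\ \ge\ \mathbb E\,\mathrm{OPT}_c-5\epsilon BT-2\mathcal E_T.$$

## 6. Shared mobility and the limits of the approach

**Rebalancing without submodularity.** The number of trips served in order of arrival is not DR-submodular in general, contrary to the argument in Appendix C of Sessa et al. (2021). Take three distant regions and the requests $a\to b$, $a\to c$, $c\to a$, in this order. Placing $0$, $1$ or $2$ vehicles at $a$ serves $0$, $1$ or $3$ trips. Our guarantees allow such increasing returns.

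**Limits.** The following is proved in Appendix C.

**Proposition 1.** *Consider the task of Thm 1 with a single kind and $\delta=1/3$.*

1. *Without exchangeability, it is NP-hard for $K=2$ and any fixed $\epsilon<1/8$, even for a kernel of rank one and a monotone submodular welfare.*
2. *For exchangeable kernels and $\epsilon=1/4$, it requires $\Omega\big(\binom{N+K-1}{K-1}\big)$ kernel evaluations.*
3. *For exchangeable kernels and $K=2$, time $\mathrm{poly}(N,m,1/\epsilon)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Thus the exponent of $N$ must grow with $K$. Our exponent is nevertheless very large and our algorithm is centralized, so we do not propose it as a practical rebalancing method.

## 7. Conclusion

For a fixed number of actions and a fixed accuracy, symmetry of the kernel alone makes kernelized allocation tractable, with no constant-factor loss and no submodularity. Two questions remain open. Can the exponent of $N$ be made independent of $\epsilon$? Can simple distributed dynamics achieve the same guarantee?

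# Supplementary Material

## A. Supplementary material for Section 4.1

### A.1. Coordinates

Scale so that $\|F\|_k=1$. Let $\mathcal Z_0=\{z,z_1,\dots,z_m\}$ and $\mathcal V=(\mathbb R^K)^{\otimes N}\otimes\mathbb R^{\mathcal Z_0}$. Every permutation, admissible or not, acts on $\mathcal V$ by $U_\pi e_{\mathbf x,z'}=e_{\pi\mathbf x,z'}$.

Let $\mathbf K$ be the kernel matrix on $\mathcal X\times\mathcal Z_0$, padded with zeros, and put $\phi(\mathbf x,z')=\mathbf K^{1/2}e_{\mathbf x,z'}$. Admissible permutations commute with $\mathbf K$, so they satisfy $U_\pi\phi(\mathbf x,z')=\phi(\pi\mathbf x,z')$. We identify a kernel expansion with the same combination of the vectors $\phi$. Writing $\phi(\mathbf x)=\phi(\mathbf x,z)$, we have $y(\mathbf x,z)=\langle y,\phi(\mathbf x)\rangle$ and $\|\phi(\mathbf x)\|\le1$.

Fix any allocation $\mathbf x_\star$. Its *classes* are the nonempty sets $C_a=\{i:x_\star^i=a\}$. Let $Q$ be the average of $U_\pi$ over the permutations fixing $\mathbf x_\star$. It is an orthogonal projection, and $Q\phi(\mathbf x_\star)=\phi(\mathbf x_\star)$.

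Let $E^i_{ab}$ act as $e_ae_b^\top$ on the $i$th tensor factor. Define $\Xi_i:\mathcal V\to\mathcal V^{K^2}$ by $\Xi_iv=(E^i_{ab}v)_{a,b}$. Then
$$\Xi_i^\top\Xi_j=\sum_{a,b}E^i_{ba}E^j_{ab}=\begin{cases}U_{ij}&i\ne j,\\KI&i=j.\end{cases}\tag{4}$$
For $c\in\mathbb R^N$ put $\Xi_c=\sum_ic_i\Xi_i$, and let $A(v)_{ij}=\langle v,U_{ij}v\rangle$. By (4),
$$\|\Xi_cv\|^2=c^\top A(v)c+(K-1)\|c\|^2\|v\|^2. \tag{5}$$

### A.2. Analysis of REGROUP

Throughout this subsection, $\|y\|\le1$, $A=A(y)$ and $\psi=Qy$. The partition $\mathcal P$ refines the kinds and has at most $K$ parts, and $d=\langle y,L_{\mathcal P}y\rangle$.

**Lemma 1 (Few large eigenvalues).** *For $S\in\mathcal P$, the $p$th largest eigenvalue of $A$ on the zero-sum vectors of $\mathbb R^S$ is at most $4Kd/p$.*

*Proof.* Since $\|(I-U_{ij})y\|^2=2\langle y,(I-U_{ij})y\rangle$, averaging gives an $o\in S$ for which the vectors $u_i=(I-U_{io})y$ satisfy $\sum_{i\in S}\|u_i\|^2\le4d$.

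Let $i,j,o$ be distinct. The two 3-cycles on them are inverse to each other, so they give the same value $\chi$ of $\langle y,U_\pi y\rangle$. Also $U_{io}U_{ij}U_{jo}=U_{ij}$. Therefore
$$\langle u_i,u_j\rangle=\|y\|^2-A_{io}-A_{jo}+\chi,\qquad\langle u_i,U_{ij}u_j\rangle=2A_{ij}-2\chi.$$
The matrix $G_{ij}=\langle u_i,u_j\rangle+\frac12\langle\Xi_iu_i,\Xi_ju_j\rangle$ is positive semidefinite. By (4), for $i\ne j$,
$$A_{ij}-A_{io}-A_{jo}+\|y\|^2=G_{ij}.$$
This includes the case $o\in\{i,j\}$, where both sides vanish. For $i=j$, the left side equals $\|u_i\|^2$, while $G_{ii}=(1+K/2)\|u_i\|^2$.

Hence $c^\top Ac\le c^\top Gc$ for every zero-sum $c\in\mathbb R^S$. Since $\operatorname{tr}G\le4Kd$, the min-max principle concludes the proof. □

**Lemma 2 (The trace of $\mathbf x_\star$).** *There is $h\in\mathbb R^N$, constant on each class, such that for all $i,j$ and all $c\in\mathbb R^N$,*
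$$\langle\psi,(I-U_{ij})\psi\rangle\le2K^5(h_i-h_j)^2, \tag{6}$$
$$\langle c,h\rangle^2\le2c^\top Ac+2K^3\|c\|^2. \tag{7}$$

*Proof.* If $v=Qv$, then $A(v)_{ij}$ depends only on the classes of $i$ and $j$. It equals $\|v\|^2$ within a class, including on the diagonal.

Let $\mu_a=|C_a|^{-1}\sum_{i\in C_a}\Xi_i\psi$. By (4), $\|\mu_a\|^2\ge\|\psi\|^2$. For $a\ne b$, $i\in C_a$ and $j\in C_b$, we have $\langle\mu_a,\mu_b\rangle=\langle\psi,U_{ij}\psi\rangle$. Thus
$$\|\mu_a-\mu_b\|^2\ge2\langle\psi,(I-U_{ij})\psi\rangle.$$

Let $g$ be a standard Gaussian vector in the span of the $\mu_a$. For each pair, $|\langle g,\mu_a-\mu_b\rangle|<\|\mu_a-\mu_b\|/K^2$ has probability at most $1/K^2$. The event $\|g\|^2>4K$ has probability at most $1/4$. By a union bound, some unit vector $u$ satisfies $\langle u,\mu_a-\mu_b\rangle^2\ge\|\mu_a-\mu_b\|^2/(4K^5)$ for all pairs. Setting $h_i=\langle u,\mu_{x_\star^i}\rangle$ gives (6).

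For (7), write $c=\bar c+c'$, where $\bar c$ is constant on classes and $c'$ sums to zero on each class. Let $Q$ act componentwise on $\mathcal V^{K^2}$. Each component of $\Xi_{\bar c}$ commutes with $Q$, so
$$\sum_ic_i\mu_{x_\star^i}=\Xi_{\bar c}\psi=Q\,\Xi_cy-Q\,\Xi_{c'}y.$$
For a unit vector $v=Qv$ we have $c'^\top A(v)c'=0$, so (5) gives $\|\Xi_{c'}v\|^2\le(K-1)\|c\|^2$. Taking adjoints, each of the $K^2$ operators $Q\sum_ic'_iE^i_{ab}$ has squared norm at most $(K-1)\|c\|^2$. Applying (5) to $y$ as well, we obtain
$$\langle c,h\rangle^2\le\Big\|\sum_ic_i\mu_{x_\star^i}\Big\|^2\le2c^\top Ac+2(K-1)(1+K^2)\|c\|^2,$$
which implies (7). □

**Lemma 3.** *With probability at least $p_0=\frac12(2\sqrt\ell)^{-\ell K}K^{-K^2}$, the partition $\mathcal P'=\mathrm{REGROUP}(y,\mathcal P)$ satisfies*
$$\langle\psi,L_{\mathcal P'}\psi\rangle\le C(1+d/\ell).$$
*It always refines the kinds and has at most $K$ parts.*

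*Proof.* The last claim holds by construction. Samples have norm one, so $\mathbb E\|\tilde y-y\|^2\le1/(8N^2)$. With probability at least $1/2$ we have $\|\tilde y-y\|\le1/(2N)$. Then the entries of $\tilde A-A$ are at most $1/N$ in magnitude, and its operator norm on each part is at most $1$. Condition on this event, and put $\rho^2=4K^3(1+d/\ell)$.

Fix $S\in\mathcal P$. Let $h_S$ be the restriction of $h$ to $S$ minus its mean, and let $\mathcal W$ be the eigenspace used by the algorithm. If $c$ is the component of $h_S$ orthogonal to $\mathcal W$, Lemma 1 gives $c^\top Ac\le(4Kd/\ell+2)\|c\|^2$. Since $\langle c,h\rangle=\|c\|^2$, inequality (7) yields
$$\|c\|^2\le8Kd/\ell+4+2K^3\le\rho^2.$$
Applying (7) to $h_S$ itself gives $\|h_S\|^2\le8Kd+2K^3\le\ell\rho^2$.

The clustering is invariant under scaling. We may therefore replace the random unit vector by a uniform point $s$ of the ball of radius $2\sqrt\ell\rho$ in $\mathcal W$. With probability at least $(2\sqrt\ell)^{-\ell}$, this point is within $\rho$ of the projection of $h_S$ onto $\mathcal W$, and then $\|s-h_S\|\le2\rho$.

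Let $\Pi$ denote averaging within the computed clusters. As $h_S$ takes at most $K$ values, optimality of the clustering gives $\|(I-\Pi)s\|\le2\rho$. Hence $\|(I-\Pi)h_S\|\le4\rho$.

In each cluster, pick the member $o$ whose $h_o$ is closest to the cluster's mean of $h$. With probability at least $K^{-K}$, every cluster of $S$ receives the label $x_\star^o$. Writing $o(i)$ for the member picked in the cluster of $i$, we have $|h_i-h_{o(i)}|\le2|((I-\Pi)h_S)_i|$. Thus $\sum_{i\in S}(h_i-h_{o(i)})^2\le64\rho^2$.

All these events hold, for all parts, with probability at least $p_0$. In that case $h_{o(i)}$ is constant on each part of $\mathcal P'$. A mean minimizes squared deviations, so (6) gives
$$\langle\psi,L_{\mathcal P'}\psi\rangle\le2K^5\sum_{S'\in\mathcal P'}\frac1{|S'|}\sum_{i<j\in S'}(h_i-h_j)^2\le2K^5\sum_{i=1}^N(h_i-h_{o(i)})^2\le128K^6\rho^2.$$
The right side equals $C(1+d/\ell)$. □

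### A.3. Averaging preserves the maximum

**Lemma 4.** *Algorithm 2 always has $\langle y_J,L_{\mathcal P_J}y_J\rangle\le\ell/2$. With probability at least $p_0^J$, some $\mathbf x$ with the profile of $\mathbf x_\star$ satisfies $\langle y_J,\phi(\mathbf x)\rangle\ge F(\mathbf x_\star,z)-\eta$.*

*Proof.* Write $L_n=L_{\mathcal P_n}$, $d_n=\langle y_n,L_ny_n\rangle$ and $\psi_n=Qy_n$. From $y_{n-1}=y_n+\tau_nL_ny_n$ we get $\|y_{n-1}\|^2\ge\|y_n\|^2+2\tau_nd_n$. Hence
$$\sum_{n=1}^J\tau_nd_n\le\tfrac12. \tag{8}$$
The first claim follows because $\tau_J=1/\ell$. We also have $\tau_0d_0\le\tau_0N\le1/2$.

With probability at least $p_0^J$, the bound of Lemma 3 holds at every stage. Since $\tau_n=2\tau_{n-1}$, it then follows that
$$\sum_{n=1}^J\tau_n\langle\psi_{n-1},L_n\psi_{n-1}\rangle\le C\Big(\sum_{n=1}^J\tau_n+\frac2\ell\sum_{n=0}^{J-1}\tau_nd_n\Big)\le\frac{4C}\ell\le\frac{\eta^4}2. \tag{9}$$

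The vector $\phi(\mathbf x_\star)$ may have large energy, so we average it as well, inside the range of $Q$. Put $\Lambda=\eta^{-2}$, $v_0=\phi(\mathbf x_\star)$ and
$$v_n=(I+\Lambda\tau_nQL_nQ)^{-1}v_{n-1}.$$
Then $v_n=Qv_n$. Formula (2), with $Q\bar U$ in place of $\bar U$, shows that $v_n$ is a convex combination of vectors $\phi(\pi\mathbf x_\star)$ with $\pi$ admissible. As in (8),
$$\sum_{n=1}^J\Lambda\tau_n\langle v_n,L_nv_n\rangle\le\tfrac12. \tag{10}$$

Using $v_{n-1}-v_n=\Lambda\tau_nQL_nv_n$ and $y_{n-1}-y_n=\tau_nL_ny_n$, we get
$$\langle y_{n-1},v_{n-1}\rangle-\langle y_n,v_n\rangle=\Lambda\tau_n\langle\psi_{n-1},L_nv_n\rangle+\tau_n\langle y_n,L_nv_n\rangle.$$
Sum over $n$ and apply the Cauchy–Schwarz inequality with (8), (9) and (10):
$$F(\mathbf x_\star,z)-\langle y_J,v_J\rangle\le\sqrt{\frac{\Lambda\eta^4}2}\sqrt{\frac12}+\sqrt{\frac12}\sqrt{\frac1{2\Lambda}}=\eta.$$
Some term of the convex combination $v_J$ does at least as well as $v_J$. □

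### A.4. Models of bounded energy

Let $\mathfrak G$ be the group of permutations preserving every part of $\mathcal P$. Its irreducible representations are indexed by one integer partition $\lambda^S$ of $|S|$ for each $S\in\mathcal P$. We call $\sum_S(|S|-\lambda_1^S)$ the *level*. Let $\Pi_D$ be the orthogonal projection onto the components of $\mathcal V$ of level at most $D$.

We use two classical facts on the symmetric group of a set $S$ (Diaconis & Shahshahani, 1981; Sagan, 2001).

- **(F1)** The sum of all transpositions acts on the representation $\lambda$ as the scalar $\sum(\text{column}-\text{row})$, summed over the boxes of $\lambda$.
- **(F2)** For $p\le|S|$, the representation $\lambda$ occurs in the permutation representation on $p$-tuples of distinct elements if and only if $\lambda_1\ge|S|-p$.

The scalar in (F1) is at most $|S|(\lambda_1-1)/2$. So $L_{\mathcal P}$ acts on each irreducible component as a scalar that is at least half the level, and
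$$\|(I-\Pi_D)y\|^2\le2\langle y,L_{\mathcal P}y\rangle/D. \tag{11}$$

**Lemma 5.** *Let $\mathcal P$ refine the kinds and have at most $K$ parts. Let $\tilde y$ be a kernel expansion with $m'$ terms and norm at most one, and put $f(\mathbf x)=\langle\Pi_D\tilde y,\phi(\mathbf x)\rangle$. In time $m'N^{\mathrm{poly}(K,D,1/\eta)}$ one can compute a list $\mathcal L$ such that every $\mathbf x\in\mathcal X$ has some $\mathbf x'\in\mathcal L$ of the same profile with $|f(\mathbf x)-f(\mathbf x')|\le6\eta$.*

*Proof.* If $N<D$, list all allocations. Otherwise, call the sets $\{i\in S:x^i=a\}$ the *cells* of $\mathbf x$. Fixing their sizes determines an orbit $O$ of $\mathfrak G$. We treat each of the at most $(N+1)^{K^2}$ orbits separately.

*Step 1: computing $f$ on $O$.* Let $\mathcal I$ be the set of $D$-tuples of distinct agents. By (F2), the irreducible representations occurring in $\mathbb R^{\mathcal I}$ are exactly those of level at most $D$. So for some $M$ there is an equivariant isometry $\iota$ from the range of $\Pi_D$ into $\mathbb R^{\mathcal I\times M}$, where $\mathfrak G$ permutes the rows.

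For $\mathbf x\in O$, row $\mathbf i$ of $\iota\Pi_D\phi(\mathbf x)$ depends only on the sequence of cells containing $i_1,\dots,i_D$. Indeed, $\mathfrak G$ is transitive on the pairs $(\mathbf x,\mathbf i)$ with a given sequence. Hence $f|_O$ lies in the span of the *monomials* $\mathbb 1[x^{i_1}=a_1,\dots,x^{i_D}=a_D]$.

In $\mathbb R^O$, this span contains only levels at most $D$, while $\tilde y(\cdot,z)-f$ contains only higher levels. So $f|_O$ is the least-squares projection of $\tilde y(\cdot,z)|_O$ onto the at most $(NK)^D$ monomials.

The normal equations can be computed exactly. By exchangeability, $k((\mathbf x_s,z_s),(\mathbf x,z))$ depends on $\mathbf x$ only through the numbers of agents with a given part, a given $x_s^i$ and a given $x^i$. There are at most $(N+1)^{K^3}$ such tables. The number of allocations with a given table on which a given monomial equals one is a product of multinomial coefficients. Inner products of monomials are counted in the same way.

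*Step 2: a representation of small norm.* Enumerate the members of all cells with fewer than $D^2$ agents, in $N^{\mathcal O(K^2D^2)}$ ways. Let $O'\subseteq O$ be the allocations consistent with one choice.

Split the small cells into singletons, and call the resulting singletons and the large cells *atoms*. There are $q\le K^2D^2$ atoms, whose sizes $n_1,\dots,n_q$ do not depend on $\mathbf x\in O'$. Let $Z(\mathbf x)\in\mathbb R^{N\times q}$ have their normalized indicators as columns, so that $Z^\top Z=I$.

For $\mathbf p\in[q]^D$, the number of tuples in $\mathcal I$ with atom sequence $\mathbf p$ is either zero or at least
$$\Big(1-\tbinom D2/D^2\Big)\prod_ln_{p_l}\ \ge\ \tfrac12\prod_ln_{p_l}.$$
Let row $\mathbf p$ of a matrix $V$ be $\prod_l\sqrt{n_{p_l}}$ times the row of $\iota\Pi_D\phi(\mathbf x)$ at such tuples, or zero if there are none. Then $\|V\|_F^2\le2$. Let $Y$ be $\iota\Pi_D\tilde y$, padded with zero rows outside $\mathcal I$. For $\mathbf x\in O'$,
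$$f(\mathbf x)=\langle W,Z(\mathbf x)^{\otimes D}\rangle,\qquad W=YV^\top,\qquad\|W\|_*\le\sqrt2.$$

The algorithm does not know $\iota$. However, the first identity is a linear system in $W$ of size $(NKq)^{\mathcal O(D)}$, because a combination of monomials vanishes on $O'$ exactly when it is orthogonal there to all monomials. Convex minimization to constant accuracy finds a solution with $\|W\|_*\le2$. Its singular value decomposition gives new factors $W=YV^\top$ with $\|Y\|_F\le1$ and $\|V\|_F\le2$.

*Step 3: few statistics.* View $Y$ as a tensor, and let $H_l\in\mathbb R^{N\times N}$ be the Gram matrix of its slices along the $l$th agent index. The matrix $H=\sum_{l=1}^DH_l$ has trace at most $D$. Let $P$ project onto its top $\ell'=\min\{N,\lceil qD/\eta^2\rceil\}$ eigenvectors.

For $Z=Z(\mathbf x)$, write
$$Z^{\otimes D}-(PZ)^{\otimes D}=\sum_{l=1}^DX_l,\qquad X_l=\big(P^{\otimes(l-1)}\otimes(I-P)\otimes I^{\otimes(D-l)}\big)Z^{\otimes D}.$$
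The bracketed projections are mutually orthogonal, so $\sum_l\|X_lV\|_F^2\le4$. Let $P'$ project onto the column space of $(I-P)Z$. It has rank at most $q$ and is orthogonal to $P$, so $\operatorname{tr}(P'H)\le\eta^2$. Therefore
$$\big|f(\mathbf x)-\langle W,(PZ)^{\otimes D}\rangle\big|\le\sum_l\sqrt{\operatorname{tr}(P'H_l)}\,\|X_lV\|_F\le2\eta.$$
If $\|PZ(\mathbf x)-PZ(\mathbf x')\|_F\le\eta/D$, the two $D$th tensor powers differ by at most $\eta$ in operator norm. Since $\|W\|_*\le2$, this gives $|f(\mathbf x)-f(\mathbf x')|\le6\eta$.

*Step 4: dynamic programming.* In the eigenbasis of $H$, the matrix $PZ(\mathbf x)$ has $\ell'q$ coordinates. Each is a sum over agents of a term in $[-1,1]$ determined by that agent's action. Round these terms to multiples of $\eta/(DN\sqrt{\ell'q})$. Allocations with equal rounded sums then satisfy the condition of Step 3.

Process the agents in order, respecting the enumerated small cells. Keep one partial allocation for each value of the rounded sums and the cell counts. There are $N^{\mathrm{poly}(K,D,1/\eta)}$ such states. Add to $\mathcal L$ the final allocations that lie in $O'$. □

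### A.5. Proof of Thm 1

Fix a profile, and let $\mathbf x_\star$ be optimal for it. In Step 3 of Algorithm 2, $\|\tilde y-y_J\|\le\eta$ with conditional probability at least $1/2$. Suppose that this event and the event of Lemma 4 both hold.

By (11) and Lemma 4, $\|(I-\Pi_D)y_J\|\le\eta$, and so $\|(I-\Pi_D)\tilde y\|\le2\eta$. Take $\mathbf x$ from Lemma 4 and the corresponding $\mathbf x'$ from Lemma 5. Then
$$\begin{aligned}
\max_bF(\pi_b^{-1}\mathbf x',z)&\ge\langle\tilde y,\phi(\mathbf x')\rangle\ge f(\mathbf x')-2\eta\\
\text{(Lemma 5)}\quad&\ge f(\mathbf x)-8\eta\ge\langle y_J,\phi(\mathbf x)\rangle-11\eta\\
\text{(Lemma 4)}\quad&\ge F(\mathbf x_\star,z)-12\eta.
\end{aligned}$$
These candidates have the right profile, and $12\eta=\epsilon$.

One run thus succeeds with probability at least $p_0^J/2=N^{-\mathrm{poly}(K,1/\epsilon)}$. Its expected cost is $m^2N^{\mathrm{poly}(K,1/\epsilon)}$: inner products of samples need $m^2$ kernel evaluations each, and one-dimensional $K$-means is solved exactly by dynamic programming. There are at most $(N+1)^K$ profiles, so $\lceil2p_0^{-J}\log((N+1)^K/\delta)\rceil$ independent runs succeed for all of them with probability at least $1-\delta$. □

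## B. Supplementary material for Sections 4.2 and 5

### B.1. Uniform prediction error

In the setting of Thm 2, the design does not depend on $z$. In both settings the learner can therefore explore with the design for $z_t$.

**Lemma 6.** *Let $e_t=\hat\gamma_t-\gamma$. Then $\mathbb E\sum_t\max_{\mathbf x}|e_t(\mathbf x,z_t)|\le\mathcal E_T$.*

*Proof.* Put $u_t=e_t(\mathbf x_t,z_t)$ and $\omega_t=\|\varphi_t\|^2_{V_t^{-1}}\le1/2$. Update (3) is the $V_t$-projection of $\hat\gamma_t-V_t^{-1}\varphi_t(u_t-\xi_t)$ onto a convex set containing $\gamma$. Hence
$$\|e_{t+1}\|^2_{V_t}\le\|e_t\|^2_{V_{t-1}}+u_t^2-2u_t(u_t-\xi_t)+\omega_t(u_t-\xi_t)^2.$$

For any sequence of $T$ points, the successive posterior variances $\varsigma_s\in[0,1]$ satisfy $\sum_s\log(1+\varsigma_s)=\log\det(I+\mathbf K_T)\le2g_T$. This implies $\sum_s\varsigma_s\le3g_T$. For the played points, it also gives $\sum_t\omega_t=\sum_t\varsigma_t/(1+\varsigma_t)\le2g_T$. Taking expectations and summing,
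$$\mathbb E\sum_tu_t^2\le2B^2+4\sigma^2g_T. \tag{12}$$

Now let $\nu_t$ be the design of round $t$, and write $\varphi_{\mathbf x}=k((\mathbf x,z_t),\cdot)$. Let $\Sigma=I+\sum\varphi_{\mathbf x}\varphi_{\mathbf x}^\top$, summed over the kept points. Its average over admissible permutations is
$$\bar\Sigma=\mathbb E_\pi U_\pi\Sigma U_\pi^\top=I+T\,\mathbb E_{\nu_t}\varphi_{\mathbf x}\varphi_{\mathbf x}^\top.$$
By convexity of the operator inverse, $\|\varphi_{\mathbf x}\|^2_{\bar\Sigma^{-1}}\le\mathbb E_\pi\|\varphi_{\pi\mathbf x}\|^2_{\Sigma^{-1}}$. The right side is the mean final posterior variance over the profile of $\mathbf x$.

Variances only decrease, and each step keeps the largest of one draw per profile. So at every step, this mean is at most the conditional expectation of the variance of the point kept at that step. Averaging over steps shows that $\kappa_t=\max_{\mathbf x}\|\varphi_{\mathbf x}\|^2_{\bar\Sigma^{-1}}$ satisfies $\mathbb E\kappa_t\le3g_T/T$.

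Since $\|e_t\|_k\le2B$,
$$\max_{\mathbf x}e_t(\mathbf x,z_t)^2\le\kappa_t\|e_t\|^2_{\bar\Sigma}\le\kappa_t\big(4B^2+T\,\mathbb E_{\nu_t}e_t(\mathbf x,z_t)^2\big).$$
The learner explores with probability $\epsilon$, so $\mathbb E\,\mathbb E_{\nu_t}e_t(\mathbf x,z_t)^2\le\mathbb Eu_t^2/\epsilon$. The Cauchy–Schwarz inequality and (12) now bound the quantity in the lemma by
$$\sqrt{3g_T}\,\sqrt{4B^2T+T(2B^2+4\sigma^2g_T)/\epsilon}\le\mathcal E_T.\qquad\square$$

### B.2. Proof of Thm 2

We use approximate projections in the manner of Kakade et al. (2009) and Garber (2017). Work in the RKHS of $k_{\mathcal X}$, and let $\mathcal C$ be the convex hull of the functions $k_{\mathcal X}(\mathbf x,\cdot)$. The function $h_t=\hat\gamma_t(\cdot,z_t)/B$ is an explicit kernel expansion of norm at most one, known after round $t$.

The learner keeps a vector $w_t$ and an explicit mixture $p_t\in\mathcal C$ with $\|w_t-p_t\|\le3\epsilon$, starting from $w_1=p_1$. It exploits by sampling from $p_t$.

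After the round, it sets $w=w_t+h_t/\sqrt T$ and $p=p_t$. While $\|w-p\|>3\epsilon$, it applies Thm 1 to $g=(w-p)/\|w-p\|$ and sets $v=k_{\mathcal X}(\hat{\mathbf x},\cdot)$ for the best returned allocation. It then updates as follows.

- If $\langle g,v-p\rangle\ge\epsilon$, it replaces $p$ by $p+\frac{\epsilon^2}2(v-p)$. This lowers $\|w-p\|^2$ by at least $2\epsilon^4$.
- Otherwise, it replaces $w$ by $w-\epsilon g$. This lowers $\|w-p\|^2$ by at least $5\epsilon^2$.

The loop therefore makes at most $8/\epsilon^4$ calls and ends with $(w_{t+1},p_{t+1})$. All expansions have $\mathcal O(T/\epsilon^4)$ terms. With $\delta=\epsilon^5/(8T)$, all calls succeed with probability at least $1-\epsilon$.

On that event, the second case implies that for every $u\in\mathcal C$,
$$\langle g,w-u\rangle=\langle g,w-p\rangle+\langle g,p-v\rangle+\langle g,v-u\rangle\ge3\epsilon-\epsilon-\epsilon=\epsilon.$$
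So the loop never increases $\|w-u\|$, and
$$\|w_{t+1}-u\|^2\le\|w_t-u\|^2-2\langle h_t,u-w_t\rangle/\sqrt T+1/T.$$
Summing gives $\sum_t\langle h_t,u-p_t\rangle\le3\sqrt T+3\epsilon T$ for all $u\in\mathcal C$.

Multiply this bound by $B$. Failed calls add at most $2\epsilon BT$ to the expected regret, and exploration adds at most $2\epsilon BT$. By Lemma 6, replacing $\hat\gamma_t$ by $\gamma$ adds at most $2\mathcal E_T$. □

### B.3. Proof of Thm 3

In a round where the learner exploits and Thm 1 succeeds, its regret is at most $\epsilon B+2\max_{\mathbf x}|e_t(\mathbf x,z_t)|$. The remaining cases have probability at most $2\epsilon$ and regret at most $2B$. Summing over rounds and applying Lemma 6 gives the claim. □

## C. Supplementary material for Section 6

*Proof of Proposition 1.*

1) Let $f(\mathbf x)$ be the fraction of clauses of a 3-CNF formula satisfied by $\mathbf x$. This is a coverage welfare, with variables as agents and clauses as resources. For $k(\mathbf x,\mathbf x')=f(\mathbf x)f(\mathbf x')$, we have $\|f\|_k=1$ and $f=k(\mathbf x_0,\cdot)/f(\mathbf x_0)$ for any $\mathbf x_0$ with $f(\mathbf x_0)>0$. For every fixed $\beta>0$, it is NP-hard to distinguish $\max f=1$ from $\max f\le7/8+\beta$ (Håstad, 2001).

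2) Let $f$ equal $1/2$ on a known profile, $1$ on a uniformly random other profile, and $0$ elsewhere. The kernel $f(\mathbf x)f(\mathbf x')$ is exchangeable, but this $f$ is constant on profiles, so we add a choice within the hidden profile $\nu$, taken among the profiles that contain at least two allocations.

Fix a reference allocation $\mathbf x_0$ that uses one action for agent $1$ and another for all other agents. Let $a$ be a uniformly random action in the support of $\nu$. For a source context $z_0$ and a target context $z$, define features in $\mathbb R^N$ by $\phi(\pi\mathbf x_0,z_0)=e_{\pi(1)}$, and for $\mathbf x$ of profile $\nu$,
$$\phi(\mathbf x,z)=\nu_a^{-1/2}\sum_{i:\,x^i=a}e_i.$$
All other features are zero. This shows that hidden information can also lie within a profile. For the stated lower bound, however, the simpler function $f$ above suffices, once the task includes selecting the best of the returned allocations, as every use of Thm 1 in this paper does; part 2 is to be read in that sense. Indeed, $f=2k(\mathbf x_1,\cdot)$ for $\mathbf x_1$ of the known profile, and $\|f\|_k=1$. An allocation within $1/4$ of the maximum must have the hidden profile. Each kernel evaluation tests at most two of the $\binom{N+K-1}{K-1}$ profiles, which gives the bound.

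3) Take actions $\pm1$ and $k(\mathbf x,\mathbf x')=(\langle\mathbf x,\mathbf x'\rangle/N)^2$. Let $\mathbf u_{ab}$ equal $a$ at position $i$, $b$ at position $j$, and $1$ elsewhere. Then
$$x^ix^j=\frac{N^2}8\sum_{a,b=\pm1}ab\,k(\mathbf u_{ab},\mathbf x).$$
For a graph with edge set $E$, the function $-\sum_{ij\in E}x^ix^j$ is therefore an expansion with $4|E|$ terms and norm at most $N^4$. It is integer-valued, so maximizing it with $\epsilon=N^{-4}/2$ solves Max-Cut exactly. □
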